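# LADDER: A Square-Root Law for Outcome Credit in Log-Linear Retrieval Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A search agent makes several retrieval and reasoning decisions but is rewarded only for its final answer. Recent methods train the retriever and the policy together from this signal, with guarantees that concern stationary points and assume a benign landscape. In this paper, we study the cost of a global guarantee when the trainable decisions are log-linear. An episode has $H$ turns, each turn selects one of at most $k$ candidates with bounded features in $\mathbb R^D$, and the weights have norm at most $B$. We introduce LADDER, which uses outcome rewards alone and, in an arbitrary environment, comes within $\epsilon$ of the best such agent in time $\mathrm{poly}(D)\exp(\tilde O(B\sqrt{kH}))$. The returned policy need not be log-linear. For fixed $k$, and $H$ at least polylogarithmic in $B$, the exponent is optimal up to logarithmic factors. This holds unconditionally for statistical-query learners, and for all learners if noisy parities on $n$ bits need time $2^{\Omega(n/\log n)}$. The lower bound persists when all answer likelihoods are supplied. For greedy agents that succeed on every question with margin $\gamma$, with fixed $k$ and replayable search, the exponent is $\min\{k^H,\sqrt H/\gamma,\gamma^{-2}\}$, tight in the same sense.

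## 1 Introduction

Agentic reinforcement learning (RL) trains a large language model (LLM) to search a corpus over several turns and then answer a question (Jin et al., 2025). A wrong answer does not reveal which turn, or which module, caused it. Xiao et al. (2026) call the resulting misattribution between retriever and policy the *information-credit gap*. Their method, BRIDGE, trains both modules. The retriever receives the outcome reward together with the likelihood of the reference answer used in retrieval-augmented generation (RAG).

However, it is not known whether such signals let a learner find a good agent whenever one exists. The analysis of BRIDGE assumes Polyak–Łojasiewicz (PL) and flatness conditions and concludes approximate stationarity. If the correct choice at each turn were labeled, training a linear scorer would be a convex problem. With outcome credit, the objective involves a product of $H$ softmax probabilities and is nonconvex.

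Generic methods that avoid landscape assumptions pay exponentially in $H$. Uniform exploration has importance weights $k^H$, and multiplying polynomial approximations of the individual turns gives an exponent of order $BH$. In this paper, we show that the exponent can be reduced to $B\sqrt H$ for fixed $k$, and we prove matching lower bounds.

The reason is that an episode cannot depend accurately on many directions of the weight vector. It may use one direction $H$ times, or $H$ directions once each. Each extreme needs polynomial degree about $B\sqrt H$. We decompose every episode, online, into logarithmically many levels between these extremes.

Our main contributions are as follows.

**C1)** We give an algorithm that competes with every log-linear agent of norm at most $B$ in time $\mathrm{poly}(D)\exp(\tilde O(B\sqrt{kH}))$. It needs bounded features and rewards, and no realizability, coverage, Markov or landscape assumption.

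**C2)** We match the exponent for fixed $k$ and $H\gtrsim\log^2(2BH)$, for statistical-query learners and, under a noisy-parity assumption, for all learners. The hard instances reveal every RAG likelihood. The bound therefore applies however RL and RAG updates are weighted or ordered.

**C3)** For greedy agents with a margin on every question, fixed $k$ and replayable search, we determine the exponent at every horizon, in the same two senses. The cost is first doubly exponential in $H$, then exponential in $\sqrt H$, and finally that of guessing the weights at random.

### 1.1 Related Work

**Joint retriever–policy training.** The RAG likelihood is due to Lewis et al. (2020). BRIDGE and CoSearch (Zeng et al., 2026) train retrieval together with a search policy. Wikum et al. (2026) show that learning a query encoder can be hard even when the document geometry permits good retrieval. We study scorers that are easy to learn from turn-level labels, so the difficulty comes from the feedback.

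**Global guarantees in RL.** Guarantees for log-linear policy gradient methods depend on approximation and coverage conditions (Agarwal et al., 2021). Kearns et al. (1999) and Jia et al. (2023) study the sample complexity of competing with a policy class, without bounding the cost of searching it. Du et al. (2020) prove exploration lower bounds for linear policies with a margin. The quantity $B\sqrt H$ is also a classical online regret bound (Zinkevich, 2003). Regret bounds control importance weights, but do not say how to optimize the policy. To our knowledge, an exponent sublinear in $H$ was not known for this optimization problem.

**Kernel relaxations and hardness.** For a single binary decision, Shalev-Shwartz et al. (2011) obtain time $\exp(\tilde O(B))$ by a kernel relaxation. Rohatgi et al. (2025) apply such relaxations to blocks of tokens in imitation learning, and prove hardness from noisy parities. These are the closest precedents for Theorem 1. Parity encodings in halfspaces are classical (Klivans and Sherstov, 2007), and Wies et al. (2023) use parities to separate final from intermediate supervision. Our lower bounds adapt these ideas to track the norm, margin and horizon. Other borrowed techniques are credited where they are used.

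## 2 Preliminaries: Log-Linear Agents and Lifted Policies

### 2.1 Agentic RL with log-linear decisions

An episode starts with a question and lasts $H$ turns. At a turn with history $h$, the environment offers candidates $a$ with features $\psi(h,a)\in\mathbb R^D$, and the agent selects one. A reward $R$ arrives at the end.

At a retrieval turn, the candidates are passages from a fixed first-stage index. With frozen encoders $g,\phi$ and a linear query adapter $\eta$, the score $g(a)^\top\eta\,\phi(h)$ is linear in $\eta$. At a policy turn, the candidates are queries or answers proposed by a frozen LLM and scored by a linear head $\theta$. We write $w=(\theta,\eta)$. All frozen components belong to the environment, which may be random and may depend on the whole history.

**Assumption 1 (Bounded decisions).** Each turn offers at most $k$ candidates, where $k\ge2$. We have $\|\psi(h,a)\|\le1/2$ and $R\in[0,1]$. Episodes are independent runs of one environment, which depends on the agent only through its selections.

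Let $V(\pi)$ be the expected reward of a policy $\pi$. For $B\ge1$, define

$$
\pi_w(a\mid h)\propto\exp\big(B\langle w,\psi(h,a)\rangle\big),\qquad V_B^*=\sup_{\|w\|\le1}V(\pi_w).
\tag{1}
$$

Fix $\epsilon\in(0,1/2)$ and put $L=\ln(8kHB/\epsilon)$. The notation $\tilde O$ hides powers of $L$. Time counts real arithmetic operations. Gaussian sampling, elementary functions and symmetric eigendecomposition are available at polynomial cost.

A *statistical-query (SQ) learner* observes only means of $[-1,1]$-valued functions of the data, up to an adversarial error called the tolerance. This includes gradient methods that use approximate population gradients.

### 2.2 Lifting polynomials

A polynomial in $w$ has *size* at most $W$ if it is given as a sum of at most $W$ terms $c\prod_l\langle v_l,w\rangle$, with $\|v_l\|\le1$ and $\sum|c|\le W$. Sizes multiply under products.

Suppose the degree is at most $d$. Replacing each term by the tensor $c\bigotimes_lv_l$ gives a vector $\Phi$ with $\|\Phi\|\le W$. The polynomial equals $\langle\omega(w),\Phi\rangle$, where

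$$
\omega(w)=(1,w,w^{\otimes2},\dots,w^{\otimes d}),\qquad \|\omega(w)\|\le\rho:=\sqrt{d+1}\quad\text{for }\|w\|\le1 .
$$

Inner products between such vectors $\Phi$ take time $\mathrm{poly}(W,d,D)$.

We use projected ascent on the ball of radius $\rho$. Start from $u_1=0$ and set $u_{r+1}=\mathrm{Proj}(u_r+\alpha g_r)$. If $\|g_r\|\le G$ and $\alpha=\rho/(G\sqrt T)$, then (Zinkevich, 2003)

$$
\frac1T\sum_{r=1}^T\langle g_r,u-u_r\rangle\le\frac{\rho G}{\sqrt T}\qquad\text{for all }\|u\|\le\rho .
\tag{2}
$$

Iterates are stored as combinations of past vectors $\Phi$.

## 3 Global training from outcome credit

We first rewrite $\pi_w$ as a procedure that accesses $w$ only through Gaussian measurements. We then learn to supply the outcomes of those measurements. The lemmas are proved in Appendix A.

### 3.1 Measurement formulation

**From decisions to probes.** A *probe* of a vector $\psi$ with $\|\psi\|\le1$ returns $B\langle w,\psi\rangle$ plus independent standard Gaussian noise.

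**Lemma 1.** There is a procedure that does not know $w$, makes at most $N=O(kHL^2)$ probes per episode, and produces episodes within total variation distance $\epsilon/8$ of those of $\pi_w$.

**From probes to a ladder of precisions.** Take $N\ge2$, and for $0\le i<I$ define

$$
I=\lceil\log_2N\rceil,\qquad S=2B\sqrt{IN},\qquad q_i=\frac{2N}{2^i},\qquad \sigma_i^2=\frac{q_i}{S^2}.
\tag{3}
$$

A *level-$i$ measurement* of a unit vector $e$ returns $\langle e,w\rangle$ plus independent $\mathcal N(0,\sigma_i^2)$ noise.

**Lemma 2.** Any adaptive sequence of at most $N$ probes can be simulated exactly and online by measurements. The directions measured at level $i$ are orthonormal, and there are at most $q_i$ of them. The simulator is well defined, and these two properties hold, even if it receives arbitrary outcomes.

Each level has the same value of $\sqrt{q_i}/\sigma_i$, namely $S=\tilde O(B\sqrt{kH})$. This quantity will be the polynomial degree, up to logarithms.

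### 3.2 Algorithm design via a concave lower bound

**The measurement game.** Run the procedures of Lemmas 1 and 2 against the environment, and let the learner supply each measurement outcome $z_t$. Add ignored steps so that there are exactly $m=4N$ steps.

Let $\mathbb P_w$ be the law of the game when outcomes are true measurements of $w$. Let $\mathbb Q$ be its law when level-$i$ outcomes are drawn from

$$
\mathcal N(0,\sigma_i^2+1/\kappa_i),\qquad \kappa_i=\min\{q_i,S\}.
\tag{4}
$$

This is a Gaussian mixture of the kind used in online prediction (Kakade and Ng, 2004), and it can be sampled without knowing $w$. Let $M_t(w)$ be the density of $\mathbb P_w$ with respect to $\mathbb Q$ after $t$ steps.

**Lemma 3.** Let $\delta=\epsilon/(24m)$. The first $t$ steps determine a polynomial $\tilde M_t(w)$ of degree $O(SL^2)$ and size at most $W=\exp(O(SL^3))$, computable in time $\mathrm{poly}(W,D)$. For every $\|w\|\le1$,

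$$
0\le M_t(w)\le W,\qquad \mathbb E_{\mathbb Q}\big|\tilde M_t(w)-M_t(w)\big|\le\delta .
$$

**A concave objective.** At each step, draw $K=\lceil W^2/\delta^2\rceil$ independent proposals from (4). Following a uniformly chosen proposal reproduces $\mathbb Q$. Let $\Phi_t^j$ be the lift of $\tilde M_t$ if proposal $j$ is followed.

For a lifted parameter $u$, put $\mu_t^j=\langle u,\Phi_t^j\rangle$. Let $\mu_t$ be the value at the followed proposal, with $\mu_0=1$. Write $[s]_\pm=\max\{\pm s,0\}$, and define

$$
F(u)=\mathbb E_{\mathbb Q}\Big[R\mu_m-\sum_{t=1}^m\Delta_t\Big],\qquad
\Delta_t=\Big|\frac1K\sum_j\mu_t^j-\mu_{t-1}\Big|+\frac2K\sum_j[\mu_t^j]_- .
\tag{5}
$$

The expression inside the expectation is concave in $u$. The policy $\pi^u$ plays the game by following proposal $j$ with probability proportional to $[\mu_t^j]_+$, or uniformly if all these numbers vanish.

**Algorithm 1: LADDER**

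1. **Input:** $B,H,k,\epsilon$ and a number of rounds $T$. Set $u_1=0$.
2. For $r=1,\dots,T$:
   - Play one episode under $\mathbb Q$, with $K$ proposals per step, and observe $R$.
   - Compute a supergradient $g_r$ at $u_r$ of the expression inside the expectation in (5).
   - Set $u_{r+1}=\mathrm{Proj}(u_r+\alpha g_r)$.
3. **Output:** $\pi^{u_r}$ for a uniformly random $r\le T$.

**Interpretation.** Expected reward is linear in trajectory probabilities, as in the sequence form of a game (von Stengel, 1996). The penalties $\Delta_t$ charge for negative probability and for probability that is not conserved. They make $F(u)$ a lower bound on the reward of $\pi^u$, and $F(\omega(w))$ is at least nearly the reward of $\pi_w$.

## 4 Guarantees and matching lower bounds

### 4.1 Softmax agents

**Theorem 1 (Global guarantee).** Under Assumption 1, LADDER with $T=\exp(O(B\sqrt{kH}\,L^5))$ returns a policy $\hat\pi$ with

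$$
\mathbb E\,V(\hat\pi)\ge V_B^*-\epsilon .
$$

Training, and running $\hat\pi$ for an episode, take time $\mathrm{poly}(D)\exp(O(B\sqrt{kH}\,L^5))$.

The algorithm sees one reward per episode and never resets the environment to an earlier turn. The corpus size does not enter the bound.

### 4.2 Greedy agents

Deployed retrievers usually select the top-scoring candidate. For these we use two further assumptions.

**Assumption 2 (Replay).** A question, including the seeds of the frozen modules, determines its tree of candidate lists. The agent may expand this tree during training and testing without observing rewards.

**Assumption 3 (Margin).** There are $\|w^*\|\le1$ and known $p_0\le1$ and $\gamma\in(0,1/2]$ such that, on every question, greedy selection with $w^*$ has conditional expected reward at least $p_0$. At each turn of that rollout, the selected candidate exceeds every other by at least $\gamma$ in the score $\langle w^*,\psi\rangle$.

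Put

$$
\mathsf E=\min\{k^H,\ \sqrt H/\gamma,\ \gamma^{-2}\},\qquad L_\gamma=\ln\big(8kH/(\gamma\epsilon)\big).
$$

**Theorem 2 (Greedy agents).** Fix $k$. Under Assumptions 1–3, a learner that sees one outcome reward per question can return a policy with expected reward at least $p_0-\epsilon$ in time $\mathrm{poly}(D)\exp(O(\mathsf E\,L_\gamma^6))$.

### 4.3 Lower bounds

In the hard instances, a question is a uniform $x\in\{0,1\}^n$. Its reference answer $y$ is $\langle s,x\rangle\bmod2$ for a secret $s$, flipped with probability $\nu$. The features and the frozen reader that produces the answer are public. The learner receives $(x,y)$, so it can compute the reward of every rollout and every RAG likelihood. Statistical queries may be arbitrary bounded functions of $(x,y)$.

**Theorem 3 (Lower bounds).** There is an absolute constant $C$ such that families of this form, with $D=n+1$ and satisfying Assumption 1, exist in the following two settings.

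- **(a)** $k=2$, $B\ge1$ and $H\ge C\ln^2(2BH)$. Here $n=\Theta(B\sqrt H/\ln(2BH))$ and $V_B^*\ge0.99(1-\nu)$.
- **(b)** $k\ge2$ is fixed, $H\ge1$ and $\gamma\le1/(12k^2)$. Here $n=\Omega(\mathsf E/\sqrt{\ln(1/\gamma)})$, and Assumptions 2 and 3 hold with $p_0=1-\nu$.

In each setting we take $n$ to exceed an absolute constant. Suppose a learner attains expected reward at least $2/3$ for every secret.

1. If $\nu=0$ and it makes $Q$ statistical queries of tolerance $\xi$, then $Q\xi^{-2}\ge2^n/12$.
2. If $\nu=0$ and it reads questions in one pass with at most $n^2/25$ bits of memory, including its final policy, then it needs $2^{\Omega(n)}$ questions.
3. If $\nu=1/10$ and both the learner and its policy run in time $T$, then noisy parity on $n$ bits can be solved with constant probability in time $\mathrm{poly}(T,n,H)$.

Our noisy-parity assumption is that the last problem needs time $2^{\Omega(n/\log n)}$, the rate attained by Blum et al. (2003). Accuracy $\epsilon=1/5$ already forces reward above $2/3$ in both families. Our algorithms also have SQ implementations, at a factor $O(\log D)$ in the exponent (Appendix B).

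> **Key finding.** For fixed $k$, in the stated ranges and learner models, the logarithm of the worst-case training cost is $B\sqrt H$ for softmax agents and $\mathsf E$ for greedy agents, up to logarithmic factors. Adding RAG likelihoods changes neither exponent.

In contrast, if the selections of $w^*$ are labeled, the perceptron makes at most $\gamma^{-2}$ mistakes (Collins, 2002). The lower bound also limits what can be assumed about the landscape.

**Corollary 1 (PL constants).** In either family with $\nu=0$, let $\mathcal L(\vartheta)=\mathbb E\,l(\vartheta;x,y)$ be a training loss on $\mathbb R^P$. Suppose that neither $l$ nor the map from $\vartheta$ to policies depends on the secret. Suppose also that, for some $\beta\ge2$ and every secret:

- $\|\nabla l\|\le\beta$, the loss $\mathcal L$ is $\beta$-smooth, and $\mathcal L(0)-\inf\mathcal L\le\beta$;
- $\frac12\|\nabla\mathcal L\|^2\ge\beta^{-1}(\mathcal L-\inf\mathcal L)$ everywhere;
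- every point with $\mathcal L\le\inf\mathcal L+1/\beta$ has reward at least $2/3$.

Then $P\beta\ge2^{\Omega(n)}$.

The corollary covers weighted sums of RL and RAG losses under any parameterization. It is consistent with the conditional stationarity theorem for BRIDGE. It shows that such a loss cannot give a global reward guarantee on all these tasks through a PL condition with polynomial constants.

## 5 Conclusion

For log-linear agents with bounded features, a global guarantee from outcome rewards is possible in time exponential in $B\sqrt{kH}$, up to logarithms. For fixed $k$, our SQ and noisy-parity lower bounds match this exponent once $H$ is polylogarithmic in $B$.

These are worst-case complexity results, and LADDER is not a practical training method. Its output is a history-dependent kernel policy. We do not treat KL regularization, learned features, or candidate lists that depend directly on the weights. The optimal dependence on $k$ remains open.

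## A Global guarantee of LADDER

### A.1 Proof of Lemma 1

Fix a turn and let $s_a=B\langle w,\psi(h,a)\rangle$. A *reading* of $a$ is the average of $n_0=\lceil CL\rceil$ probes, where $C$ is a large constant. It equals $s_a$ plus $\mathcal N(0,1/n_0)$ noise.

Take one reading of each candidate and let $\hat s$ be the largest. Then run up to $\lceil CkL\rceil$ trials. Each trial draws a uniform candidate, takes a fresh reading $o$, and accepts the candidate with probability $\min\{1,e^{o-\hat s-2}\}$. Select the first accepted candidate, or any candidate if all trials fail.

Draw all noises for the turn in advance, and condition on their lying in $[-1,1]$. They remain independent and identically distributed. Now $o-\hat s-2\le0$ always holds. Given $\hat s$, a trial therefore accepts $a$ with probability proportional to $e^{s_a}$.

The top candidate has $o-\hat s-2\ge-4$, so each trial accepts with probability at least $e^{-4}/k$. The total variation error at this turn is at most

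$$
2\big(k+\lceil CkL\rceil\big)e^{-n_0/2}+\exp(-e^{-4}CL)\le\frac{\epsilon}{8H}.
$$

Summing over turns proves the lemma. ∎

### A.2 Proof of Lemma 2

**Choosing directions.** Let $G$ be the sum of $\psi\psi^\top$ over all probes requested so far, including the current one. Then $\operatorname{tr}G\le N$.

For $1\le i\le I$, keep an orthonormal list $\mathcal E_i$, and let $\Pi_i$ project onto its orthogonal complement. While $\Pi_iG\Pi_i$ has an eigenvalue above $2^i$, append a corresponding unit eigenvector. This is the online PCA rule of Karnin and Liberty (2015), run at every dyadic threshold.

Each appended $e$ has $e^\top Ge>2^i$, and $G$ only increases. Hence $|\mathcal E_i|\le N/2^i$, and $\mathcal E_I$ is empty. By induction, every appended vector lies in the range of $G$.

Let $P_0$ project onto the range of $G$. For $i\ge1$, let $P_i$ project onto the span of $\bigcup_{j\ge i}\mathcal E_j$. These spaces are nested in $i$ and grow with time. We have $\operatorname{rank}P_i\le q_i$ for $i<I$, and $P_I=0$. Whenever $P_i$ grows, measure an orthonormal basis of the increment at level $i$.

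Put $Q_i=P_i-P_{i+1}$. Its range is orthogonal to $\mathcal E_{i+1}$, so $Q_iGQ_i\preceq2^{i+1}P_i$. Since $P_0=\sum_{i<I}Q_i$, the Cauchy–Schwarz inequality gives

$$
B^2G\preceq B^2I\sum_{i<I}Q_iGQ_i\preceq\sum_{i<I}B^2I\,2^{i+1}P_i=\sum_{i<I}\sigma_i^{-2}P_i .
\tag{6}
$$

**Answering probes.** We use Gaussian splitting, as in data fission (Leiner et al., 2025). The *visible history* consists of the probe answers and everything generated by the probing procedure and the environment. It determines the measurement directions.

Maintain a vector $b$ and a matrix $J$, both initially zero. We show that, conditionally on the visible history,

$$
b\sim\mathcal N(Jw,J).
\tag{7}
$$

After a level-$i$ measurement of $e$ with outcome $z$, add $ez/\sigma_i^2$ to $b$ and $ee^\top/\sigma_i^2$ to $J$. This preserves (7).

To answer a probe, put $\chi=B\psi$, draw $\zeta\sim\mathcal N(0,1)$, and return

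$$
o=\chi^\top J^+b+\sqrt{1-\chi^\top J^+\chi}\;\zeta ,
$$

where $J^+$ is the pseudoinverse. Then replace $(b,J)$ by $(b-\chi o,\ J-\chi\chi^\top)$.

By (6), we have $J\succeq\chi\chi^\top$ before this operation. Thus $\chi$ lies in the range of $J$ and $\chi^\top J^+\chi\le1$, whatever the outcomes were.

Under (7), $o$ has mean $\chi^\top w$ and variance one, and $\operatorname{Cov}(b,o)=\chi$. Hence the Gaussian vector $b-\chi o$ is independent of $o$. Its mean is $(J-\chi\chi^\top)w$ and its covariance is $J-\chi\chi^\top$. So the answer has the required conditional law, and (7) still holds after it is revealed. The probing procedure and the environment act only on the visible history, so their moves also preserve (7). ∎

### A.3 Proof of Lemma 3

We use Theorem 4.1 of Sachdeva and Vishnoi (2014). For $b>0$ and $0<\delta'\le1$, it gives an explicit polynomial that approximates $e^{-y}$ on $[0,b]$ within $\delta'$ and has degree

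$$
O\Big(\sqrt{\max\{b,\ln(1/\delta')\}\,\ln(1/\delta')}\Big).
\tag{8}
$$

**One level.** The density factors as $M_t=\prod_{i<I}\Lambda_i$, where $\Lambda_i$ collects the level-$i$ steps so far. Fix a level and drop its index.

Suppose $r\le q$ measurements have been made, with outcomes $z\in\mathbb R^r$. Let $v\in\mathbb R^r$ list the inner products of $w$ with the measured directions. Orthonormality gives $\|v\|\le1$. Put $\bar z=z/(1+\kappa\sigma^2)$. Completing the square in the ratio of Gaussian densities gives $\Lambda=Ae^{-Y}$, where

$$
A=\Big(1+\frac{S^2}{\kappa q}\Big)^{r/2}e^{\kappa/2},\qquad
Y=\frac\kappa2\big(1-\|v\|^2\big)+\frac{\kappa+\sigma^{-2}}2\|v-\bar z\|^2\ge0 .
$$

If $q\le S$, then $\kappa=q$ and $\ln A\le\frac\kappa2(1+\ln(1+S^2))$. If $q>S$, then $\kappa=S$ and $\ln A\le\kappa$. In both cases,

$$
\ln A=O(\kappa L).
\tag{9}
$$

Under $\mathbb P_w$ we have $z=v+\sigma\zeta$, where $\zeta$ lists the standard Gaussian noises at this level. The same two cases show that

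$$
\frac{\sigma\sqrt q}{1+\kappa\sigma^2}=\frac{q/S}{1+\kappa q/S^2}\le1 .
$$

Therefore $\|\bar z\|\le1+\|\zeta\|_\infty$. Call the first $t$ steps *regular* if every level has

$$
\|\bar z\|\le R_0:=1+\sqrt{2\ln(4m/\delta)} .
$$

Regularity does not depend on $w$. By a union bound over the at most $m$ noises, it fails under $\mathbb P_w$ with probability at most $\delta/2$.

Since $\kappa+\sigma^{-2}\le2S^2/\kappa$, regularity implies $Y\le b$ for some $b=O(LS^2/\kappa)$ with $b\ge1$. Choose $p$ from (8) with error $\delta/(4IA)$. By (9) and $\kappa\le S$, its degree is

$$
O\Big(\sqrt{(LS^2/\kappa)\cdot\kappa L}\Big)=O(SL).
$$

Set $\tilde\Lambda=Ap(Y)$. On regular histories, $|\tilde\Lambda-\Lambda|\le\delta/(4I)$ for all $\|w\|\le1$.

**Multiplying the levels.** Define $\tilde M_t=\prod_i\tilde\Lambda_i$ on regular histories and $\tilde M_t=0$ otherwise.

For any subset of levels, the product of their factors $\Lambda_i$ has $\mathbb Q$-mean one. Indeed, it is the density of the game that uses true measurements at those levels and (4) at the others. Expanding the product therefore gives

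$$
\mathbb E_{\mathbb Q}|\tilde M_t-M_t|
\le\frac\delta2+\mathbb E_{\mathbb Q}\Big[\prod_i\Big(\Lambda_i+\frac\delta{4I}\Big)-\prod_i\Lambda_i\Big]
=\frac\delta2+\Big(1+\frac\delta{4I}\Big)^I-1\le\delta .
$$

**Size.** The polynomial $p$ is bounded by $2$ on $[0,1]$, so its shifted Chebyshev coefficients are at most $4$ in absolute value. The $j$-th shifted Chebyshev polynomial has absolute coefficient sum at most $6^j$. Thus $p$ has absolute coefficient sum at most $5\cdot6^{\deg p}$.

The quadratic $Y$ has size $\mathrm{poly}(S,N)=e^{O(L)}$ on regular histories. Each $\tilde\Lambda_i$ therefore has size $\exp(O(SL^2))$. Multiplying $I=O(L)$ factors gives the stated degree and size. Finally, (9) gives $M_t\le\exp(O(SL^2))\le W$. ∎

### A.4 Proof of Theorem 1

**The objective is a lower bound on reward.** Let $f_t$ be the density of $\pi^u$ with respect to $\mathbb Q$ after $t$ steps, in the game with proposals. Following proposal $j$ gives $f_t=f_{t-1}K\pi^u(j)$.

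Put $a_\pm=\frac1K\sum_j[\mu_t^j]_\pm$, so that $[\mu_t^j]_+=a_+K\pi^u(j)$. Then

$$
\frac1K\sum_j\big|f_{t-1}K\pi^u(j)-\mu_t^j\big|\le|f_{t-1}-a_+|+a_-\le|f_{t-1}-\mu_{t-1}|+\Delta_t .
$$

Taking expectations and summing gives $\mathbb E_{\mathbb Q}|f_m-\mu_m|\le\sum_t\mathbb E_{\mathbb Q}\Delta_t$. Since $R\in[0,1]$,

$$
V(\pi^u)=\mathbb E_{\mathbb Q}[Rf_m]\ge F(u).
\tag{10}
$$

**The objective is large at lifted agents.** Take $u=\omega(w)$, and let $M_t^j$ be the true density at proposal $j$. Each proposal has the same joint law with the past as the followed one. Lemma 3 therefore gives $\mathbb E_{\mathbb Q}|\mu_t^j-M_t^j|\le\delta$.

Given the past, the $M_t^j$ are independent, lie in $[0,W]$, and have mean $M_{t-1}$. Hence

$$
\mathbb E_{\mathbb Q}\Delta_t\le4\delta+W/\sqrt K\le5\delta .
$$

Lemmas 1 and 2 give $\mathbb E_{\mathbb Q}[RM_m]=\mathbb E_{\mathbb P_w}R\ge V(\pi_w)-\epsilon/8$. Consequently,

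$$
F(\omega(w))\ge V(\pi_w)-\epsilon/8-6m\delta\ge V(\pi_w)-\epsilon/2 .
\tag{11}
$$

**Optimization.** The supergradients have norm at most $(4m+1)W$. Take $T=\lceil(2\rho(4m+1)W/\epsilon)^2\rceil$. Concavity, independence of episodes and (2) give

$$
\frac1T\sum_r\mathbb E\,F(u_r)\ge F(\omega(w))-\epsilon/2 .
$$

Combining this with (10) and (11) proves the reward bound. All costs are polynomial in $T,K,W,m$ and $D$. Since $S=O(B\sqrt{kH}\,L^{3/2})$, the time bound follows. ∎

## B Guarantee for greedy agents

**Proof of Theorem 2.** We give one algorithm for each term of $\mathsf E$.

**The term $\sqrt H/\gamma$.** Take $B=\ln(2kH/\epsilon)/\gamma$. The policy $\pi_{w^*}$ leaves the greedy path with probability at most $kHe^{-B\gamma}=\epsilon/2$. Apply Theorem 1 with accuracy $\epsilon/2$.

**The term $\gamma^{-2}$.** Let $Z$ be a standard Gaussian vector and $\lambda=\sqrt{2\ln(8kH/\epsilon)}/\gamma$. On each question, greedy selection with $Z+\lambda w^*$ leaves the path of $w^*$ with probability at most $\epsilon/8$. By Markov's inequality, this vector has reward at least $p_0-\epsilon/4$ with probability at least $1/2$.

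The density of $Z+\lambda w^*$ relative to $Z$ has second moment $e^{\lambda^2}$. By Cauchy–Schwarz, $Z$ itself has this reward with probability at least $e^{-\lambda^2}/4$.

Draw $\lceil4e^{\lambda^2}\ln(4/\epsilon)\rceil$ copies of $Z$. Estimate their rewards within $\epsilon/8$, with total failure probability $\epsilon/4$, and return the best. Its expected reward is at least $p_0-\epsilon$.

**The term $k^H$.** We may assume $k^H\le\gamma^{-2}$. We use rational approximation of comparisons, following Beigel et al. (1995) and Klivans and Servedio (2008). Put

$$
\ell=\lceil\log_2(1/\gamma)\rceil,\qquad t=\lceil\log_9(4k^H/\epsilon)\rceil,\qquad \varphi(v)=\prod_{i=0}^{\ell}(v+2^{-i})^{2t}.
$$

Both $\ell$ and $t$ are $O(L_\gamma)$. For $v\in[\gamma,1]$, every ratio $|v-2^{-i}|/(v+2^{-i})$ is at most one, and some ratio is at most $1/3$. Hence $\varphi(-v)\le9^{-t}\varphi(v)$. Also, $\varphi(v)+\varphi(-v)\ge\varphi(0)=2^{-t\ell(\ell+1)}$ for all $v$.

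For a leaf $\tau$, consider each comparison of a selected candidate $a$ on its path with an alternative $a'$. Let $v=\langle w,\psi(h,a)-\psi(h,a')\rangle$. Let $\Theta_\tau(w)$ be the product of $\varphi(v)/(\varphi(v)+\varphi(-v))$ over these comparisons. At $w^*$, the greedy leaf $\tau^*$ has $\Theta_{\tau^*}\ge1-kH9^{-t}\ge1/2$. Every other leaf has $\Theta_\tau\le9^{-t}$, by its first deviation.

Clear denominators by setting

$$
Q_\tau(w)=2\,\Theta_\tau(w)\prod\frac{\varphi(v)+\varphi(-v)}{\varphi(0)},
$$

where the product runs over all unordered pairs of siblings in the tree. There are at most $k^{H+1}$ pairs. Each $Q_\tau$ is a nonnegative polynomial of degree $O(k^{H+1}L_\gamma^2)$ and size at most $W'=\exp(O(k^{H+1}L_\gamma^3))$. Writing $Q_\tau^*=Q_\tau(w^*)$, we have

$$
Q^*_{\tau^*}\ge1,\qquad \sum_{\tau\ne\tau^*}Q^*_\tau\le\frac\epsilon2\,Q^*_{\tau^*}.
\tag{12}
$$

Let $\Phi_\tau$ be the lift of $Q_\tau$. For a parameter $u$, put $\mu_\tau=\langle u,\Phi_\tau\rangle$ and $\Sigma=\sum_\tau[\mu_\tau]_+$. The policy $\pi^u$ chooses $\tau$ with probability $[\mu_\tau]_+/\Sigma$, or uniformly if $\Sigma=0$.

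We may assume $p_0\ge\epsilon$, and we put $p_1=p_0-\epsilon/2$. On each training question, roll out a uniform leaf. Let $\hat r_\tau$ be $R$ times the number of leaves at that leaf, and zero elsewhere. Its conditional mean is the expected reward $p_\tau$ of leaf $\tau$.

Use the update $g=\sum_\tau c_\tau\Phi_\tau$, where

$$
c_\tau=\begin{cases}2,&\Sigma\le1/2,\\[2pt] \big(\hat r_\tau-p_1+\mathbf 1\{\mu_\tau<0\}\big)/\Sigma,&\Sigma>1/2.\end{cases}
$$

Dividing by $\Sigma$ adapts the reweighting used for noisy halfspaces by Chandrasekaran et al. (2024).

If $\Sigma\le1/2$, then $\sum_\tau c_\tau(Q_\tau^*-\mu_\tau)\ge1$. Otherwise, (12) gives $\sum_\tau\mathbb E[c_\tau]Q^*_\tau\ge0$. Since $p_\tau-p_1+1\ge0$, we also have

$$
-\sum_\tau\mathbb E[c_\tau]\mu_\tau\ge p_1-\sum_\tau\frac{[\mu_\tau]_+}\Sigma\,p_\tau .
$$

Averaging both cases over questions yields

$$
\mathbb E\langle g,\omega(w^*)-u\rangle\ge p_1-V(\pi^u).
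$$

We have $\|g\|\le6k^HW'$. By (2), a random iterate has expected reward at least $p_0-\epsilon$ after $\exp(O(k^{H+1}L_\gamma^3))$ rounds. ∎

**SQ implementations.** Random search needs only estimates of expected rewards. The two ascent algorithms can use the mean update in place of a sampled one. This vector has at most $(D+1)^d$ coordinates, each available through a rescaled statistical query. An estimation error of norm $\zeta$ adds $O(\rho\zeta)$ to the final bound. Thus the number of queries and the inverse tolerance obey the stated bounds, with an extra factor $O(\log(D+1))$ in the exponent.

## C Lower bounds

### C.1 A retriever that counts

Split $x$ and $s$ into $q$ blocks of length $b$, so that $n=qb$. Let $\ell$ be the least integer with $k^\ell>b$, and suppose $q\ell\le H$. The agent spends $\ell$ turns on block $i$, selecting the base-$k$ digits of $c_i=\langle s,x^{(i)}\rangle$. Here $x^{(i)}$ is $x$ with all other blocks set to zero.

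At a turn with place value $P$, let $t$ be the total represented by the earlier digits of this block. Give document $d\in\{0,\dots,k-1\}$ the score

$$
\mathrm{score}(d)=d\big(c_i-t+\tfrac12\big)-P\,\frac{d(d+1)}2 .
\tag{13}
$$

This is a dense retriever with frozen document embeddings $(d,d(d+1)/2)$. The unknown part of its query map has rank one.

Consecutive scores differ by $c_i-t+\frac12-Pd$. If the earlier digits are correct, the top document is therefore the correct digit $\lfloor(c_i-t)/P\rfloor$, and it wins by at least $1/2$. Surplus turns use (13) with the block replaced by zero, $t=0$ and $P=1$. Their selections are ignored.

To normalize, set

$$
w^*=\frac{(s/\sqrt n,\ 1)}{\sqrt2},\qquad
\psi=\frac{\big(\sqrt n\,d\,x^{(i)},\ \ d(\frac12-t)-Pd(d+1)/2\big)}{4k^2b\sqrt q}.
$$

On every path, $P\le b$ and $t<kb$, so $\|\psi\|\le1/2$. Also $\|w^*\|\le1$, and the margin on the greedy path is at least

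$$
\frac1{12k^2b\sqrt q}.
\tag{14}
$$

Once all digits are selected, the reader outputs the parity of the sum of the block totals. Before that, it assigns equal likelihood to both answers. The reward is one if its output equals $y$. Greedy selection with $w^*$ has expected reward $1-\nu$ on every question.

### C.2 Proof of Theorem 3

**Family (a).** Take $k=2$, $q=1$, $\ell_0=\lceil\log_2(2BH)\rceil$ and $n=\lfloor cB\sqrt H/\ell_0\rfloor$, where $c$ is a small constant. Then $\ell\le\ell_0$. Repeat each comparison $r$ times and use the majority as the digit, where $r\ge H/(3\ell_0)$ is the largest odd integer at most $H/\ell_0$.

By (14), the softmax score gap along the correct digits is at least $g=\ell_0/(48c\sqrt H)$. We have $g\le2$ if $C$ is large enough. Each selection is then correct with probability at least $\frac12+\frac g6$. By Hoeffding's inequality, a majority is wrong with probability at most

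$$
\exp(-rg^2/18)\le\exp\big(-\ell_0/(54\cdot48^2c^2)\big)\le\frac1{100\,\ell_0}
$$

for small $c$. Thus $V_B^*\ge0.99(1-\nu)$.

**Family (b).** Put $\Gamma=1/(12k^2\gamma)\ge1$ and $\ell_0=\lceil\log_k(\Gamma+1)\rceil$. By (14), it suffices that $b\sqrt q\le\Gamma$ and $q\ell\le H$.

If $H<\ell_0$, take $q=1$ and $b=k^H-1$, which gives $n\ge k^H/2$. Otherwise take $q=\lfloor\min\{H/\ell_0,\Gamma^2\}\rfloor$ and $b=\lfloor\Gamma/\sqrt q\rfloor$. Then $\ell\le\ell_0$ and

$$
n\ge\tfrac13\min\big\{\Gamma\sqrt{H/\ell_0},\ \Gamma^2\big\}.
$$

Both cases give the stated bound on $n$.

**From reward to parity.** For a policy, let $f(x)$ be the conditional mean of $(-1)^{\hat y}$, where $\hat y$ is the reader's output. The expected reward is

$$
\frac12+\frac{1-2\nu}2\hat f(s),\qquad \hat f(s)=\mathbb E_x\big[f(x)(-1)^{\langle s,x\rangle}\big].
$$

A successful learner therefore has $\mathbb E\hat f(s)\ge1/3$. By Parseval's identity, $\sum_s\hat f(s)^2\le1$.

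*Part 1.* We follow the standard argument for parities (Kearns, 1998). Fix the learner's coins, and answer each query as if $y$ were uniform and independent of $x$. For a query $\varphi$, the true mean differs from this answer by the Fourier coefficient at $s$ of $(\varphi(x,0)-\varphi(x,1))/2$.

By Parseval's identity, these answers are all valid for all but $Q\xi^{-2}$ secrets. The resulting $f$ has average $|\hat f(s)|$ at most $2^{-n/2}$. So the average reward is at most

$$
\tfrac12+\tfrac12\,2^{-n/2}+Q\xi^{-2}2^{-n}.
$$

This proves the claim for $n\ge6$.

*Part 2.* Raz (2016) proves that there is $\alpha>0$ with the following property. A one-pass algorithm with $n^2/25$ bits and at most $2^{\alpha n}$ noiseless samples recovers a uniform secret with probability $O(2^{-\alpha n})$. Its computation between samples is unrestricted.

From the learner's final memory, output each $s'$ with probability $\hat f(s')^2$, assigning any remaining probability arbitrarily. This recovers $s$ with probability at least $1/9$. Fixing the coins and applying Raz's theorem proves the claim.

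*Part 3.* Noisy parity samples suffice to simulate the environment. Run the learner, then sample and fix the coins of its policy. The resulting Boolean function $f$ has $\hat f(s)\ge1/6$ with probability at least $1/5$.

Given query access to $f$, the Goldreich–Levin (1989) algorithm uses $\mathrm{poly}(n)$ queries and time. With constant probability, it returns $O(1)$ indices that include every coefficient of magnitude at least $1/6$. Outputting a random index from this list recovers $s$ with constant probability. ∎

### C.3 Proof of Corollary 1

Run gradient descent from zero with stepsize $1/\beta$. At each step, estimate the $P$ coordinates of $\nabla\mathcal L/\beta$ with tolerance $\beta^{-2}P^{-1/2}$. The gradient error then has norm at most $1/\beta$.

By smoothness and the PL inequality, the optimality gaps $e_r$ satisfy

$$
e_{r+1}\le(1-\beta^{-2})\,e_r+\frac1{2\beta^3}.
$$

After $\lceil\beta^2\ln(2\beta^2)\rceil$ steps, the gap is at most $1/\beta$, so the reward is at least $2/3$. Part 1 of Theorem 3 gives

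$$
P^2\beta^4\big\lceil\beta^2\ln(2\beta^2)\big\rceil\ge2^n/12 ,
$$

and hence $P\beta\ge2^{\Omega(n)}$. ∎
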